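# The Second Gradient Is Necessary: Sharpness-Aware Minimization under Data Anomalies in Scale-Invariant Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) computes two gradients on each sample, and much effort has gone into removing one of them. We prove that on scale-invariant problems such as LoRA, doing so can cost exponentially many samples. The reason is that the second gradient cancels the multiplicative noise caused by data anomalies.

For anomalies of size $M$ that are small along the target, SAM with constant hyperparameters needs $O(M^{4/3})$ samples from a warm start. On rank-one factorization, unnormalized SAM needs $\tilde O(M)$ samples from a random start, which is optimal for any estimator up to logarithms. When anomalies fill a subspace, SAM with a cyclic schedule projects them out with polylogarithmic overhead, for any smooth loss and any rank.

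In contrast, every algorithm that takes one gradient per sample needs $\tilde\Omega(\min\{M^2,d\})$ samples in dimension $d$, even with unlimited memory and computation. On one family of factorization problems, SAM succeeds with $O(\log^2 d\,\log\log d)$ samples, while all such algorithms need $\Omega(d/\log d)$.

## 1 Introduction

SAM (Foret et al., 2021) is particularly effective on noisy data. Li, Zhang and He (2024) examined this on scale-invariant problems, whose main example is LoRA (Hu et al., 2022). They showed that SAM balances the norms of the two factors, and that outliers strengthen this regularization.

Their analysis concerns vanishing step sizes and does not bound the error of the learned model. General convergence theory treats SAM's ascent step as an error term and gives it no advantage over SGD. This raises a first question (**Q1**): *does SAM's response to anomalies reduce the number of samples needed to learn?*

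Li et al. also turned their finding into an explicit regularizer, BAR, which needs only one gradient per step. Several other efficient variants of SAM have the same aim. Hence a second question (**Q2**): *can some single-gradient method reproduce the benefit of SAM?*

We answer yes to Q1 and no to Q2. Stack the factors $X\in\mathbb R^{d_1\times k}$ and $Y\in\mathbb R^{d_2\times k}$ as $\theta=[X;Y]$, and consider

$$\min_\theta F(\theta)=\mathbb E_\xi\big[h^\xi(\theta)+\langle N^\xi,XY^\top\rangle\big].\tag{1}$$

Here $h^\xi$ is an ordinary loss, a smooth function of $XY^\top$, and $N^\xi$ is an anomaly of possibly very large norm $M$. Our running example is the noisy factorization problem on which Li et al. illustrate their theory:

$$\min_{x,y}\ \tfrac12\,\mathbb E\|xy^\top-A+N^\xi\|^2.\tag{2}$$

The contributions are as follows.

- **Upper bounds.** Under arbitrary anomalies, the quadratic cost in $M$ drops to $M^{4/3}$ for SAM and to $M$ for its unnormalized form (Theorems 2 and 3). Under structured anomalies, the cost for SAM is nearly logarithmic (Theorem 4).
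- **Lower bound.** No method whose queries on a sample are chosen before seeing that sample can achieve any of these rates (Theorem 5). This covers BAR, Adam, clipping and variance reduction. The gap can be exponential (Corollary 2).

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $D=d_1+d_2$. The constants $c,C>0$ may change between occurrences and are absolute unless stated otherwise. A calligraphic $\mathcal N$ denotes the symmetric matrix $\begin{pmatrix}0&N\\N^\top&0\end{pmatrix}$, and likewise $\mathcal A$.

### 1.1 Related Work

**Mechanism behind SAM.** Convergence is studied by Andriushchenko and Flammarion (2022), Si and Yun (2023), and Oikonomou and Loizou (2025). The last work allows multiplicative noise, but its admissible step sizes under the Polyak–Łojasiewicz condition are no larger than those of SGD. Chen et al. (2023) separate SAM from SGD in a classification model. Reusing a sample also helps SGD learn multi-index models (Dandi et al., 2024; Arnaboldi et al., 2024). These works compare with particular algorithms or with correlational queries. Our comparison is with all algorithms in a gradient oracle model.

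**Noise at the solution.** When every sample loss is convex, SGD pays only for the gradient noise at the solution (Needell et al., 2014). The sample losses in (1) have curvature as negative as $-M$, and we show that SAM substitutes for the missing convexity. The cancellation resembles second-order corrections in online learning (Hazan and Kale, 2010; Steinhardt and Liang, 2014).

**Streaming PCA.** Problem (2) is streaming singular vector estimation. The finite-sample guarantees for Oja's algorithm (Jain et al., 2016; Huang et al., 2021; Gu et al., 2026) depend on the noise in all directions. Only the noise along the target matters asymptotically (Lunde et al., 2021). Theorem 3 uses this smaller variance from the first iteration. Its proof borrows from Jain et al. the idea of analyzing the product of the update matrices.

**Oracle lower bounds.** We use the simultaneous gradient queries of Arjevani et al. (2023), and an information argument in the style of Raginsky and Rakhlin (2011). Simchowitz et al. (2018) prove related bounds for matrix–vector queries to one fixed matrix.

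## 2 Preliminaries

### 2.1 Recap of SAM

The stochastic gradient of (1) is $g^\xi(\theta)=\nabla h^\xi(\theta)+\mathcal N^\xi\theta$. Each iteration draws a fresh independent sample $\xi$ and sets

$$\tilde\theta=\theta+\lambda n,\qquad n=\frac{g^\xi(\theta)}{\|g^\xi(\theta)\|},\qquad \theta_+=\theta-\eta\,g^\xi(\tilde\theta).\tag{3}$$

**SAM** takes $\lambda=\rho$. **Unnormalized SAM (USAM)** takes $\lambda=\rho\|g^\xi(\theta)\|$ (Andriushchenko and Flammarion, 2022). If the gradient vanishes, $n$ is any vector of norm at most one.

### 2.2 Prelude on Noise Cancellation

Suppose the loss consists only of a centered anomaly. Then USAM maps $\theta$ to $(I-\eta\mathcal N-\eta\rho\mathcal N^2)\theta$. Pairing the last term with $[X;-Y]$ gives the *difference* of the two squared gradient norms, which drives balancedness in Li et al. Pairing it with $\theta$ gives their *sum*. To second order in $(\eta,\rho)$,

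$$\mathbb E\|\theta_+\|^2\approx\|\theta\|^2+(\eta^2-2\eta\rho)\,\mathbb E\|\mathcal N\theta\|^2 .$$

SGD has only the positive term, of order $\eta^2M^2$, and keeping it below a signal of order $\eta$ requires $\eta\lesssim M^{-2}$. Once $\rho>\eta/2$, the sign reverses in every direction that the anomalies excite.

### 2.3 Assumptions and Prerequisites

**Assumption 1.** Almost surely, $\|N^\xi\|_{\rm op}\le M$ and $\nabla h^\xi$ is $\ell$-Lipschitz on $\{\|\theta\|\le R\}$, where $0<\ell\le M$.

This assumption is in force for all upper bounds. It covers any loss $f^\xi(XY^\top)$ with $f^\xi$ being $L$-smooth and $\nabla f^\xi(0)$ bounded: take $N^\xi=\nabla f^\xi(0)$ and $\ell=\frac32LR^2$. We do not assume that the iterates stay bounded.

Since $h^\xi$ depends only on $XY^\top$, we have $\nabla h^\xi(0)=0$. We write $\sigma^2(\theta)=\mathbb E\|g^\xi(\theta)\|^2$.

## 3 SAM for Arbitrary Anomalies

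We compare one stochastic step from $\theta$ with one exact gradient step from an arbitrary reference point $\theta^\circ$.

**Theorem 1.** (Dynamics of SAM.) *Let $\|\theta\|,\|\theta^\circ\|\le R/2$. Put $e=\theta-\theta^\circ$, $e_+=\theta_+-(\theta^\circ-\eta\nabla F(\theta^\circ))$ and $\sigma=\sigma(\theta^\circ)$. Then*

$$\mathbb E\|e_+\|^2\le\|e\|^2-2\eta\langle e,\nabla F(\theta)-\nabla F(\theta^\circ)\rangle+\mathcal E,$$

*where*

- *for USAM with $\rho=4\eta$ and $\eta\le1/(8M)$, $\ \mathcal E=64\eta^2(\sigma^2+\ell^2\|e\|^2)$;*
- *for SAM with $6\eta M\|e\|\le\rho\le R/2$, $\ \mathcal E=9\eta^2\sigma^2+2\eta\rho(\sigma+2\ell\|e\|)+12\eta^2\rho^2M^2$.*

The corresponding bound for SGD contains $\eta^2M^2\|e\|^2$. For USAM, $M$ only restricts the step size, and the noise is measured at the reference point alone.

**SAM pays for the noise at the solution.** The first consequence holds for any rank and any loss.

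**Theorem 2.** *Let $\theta^*$ minimize $F$ on the ball of radius $10\delta$ around it, and let $\nabla^2F$ be $\beta$-Lipschitz there. Assume $\|\theta^*\|+10\delta\le R/2$, $\|\theta_0-\theta^*\|\le\delta$ and $\varepsilon\ge C\beta\delta^3$. Put $\kappa=\delta^2/\varepsilon$, $s=\ell+\sigma(\theta^*)/\delta$ and $\eta=100\kappa/T$. Run either*

- *SAM with $\rho=60\eta M\delta$ and $T\ge C\big[(\kappa M)^{4/3}+\kappa M+\kappa^2s(M+s)\big]$, or*
- *USAM with $\rho=4\eta$ and $T\ge C\big[\kappa M+\kappa^2s^2\big]$.*

*Then, for $\hat t$ uniform in $\{0,\dots,T-1\}$, we have $F(\theta_{\hat t})-F(\theta^*)\le\varepsilon$ with probability at least $0.9$.*

**Global convergence from LoRA initialization.** Consider (2) with $\mathbb EN^\xi=0$. Let the two largest singular values of $A$ be $1$ and $1-\Delta<1$, and let $u,v$ be its top singular vectors. Define the variance along the target by

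$$V=\tfrac12\,\mathbb E\big(\|Nv\|^2+\|N^\top u\|^2\big).$$

**Theorem 3.** *Let $0<\varepsilon\le c$, $0<\alpha\le(\varepsilon/D)^{C/\Delta}$ and $H=\log\frac1{\alpha\varepsilon}$. Initialize $x_0$ with independent centered Gaussian entries of variance $\alpha^2$, and set $y_0=0$. If*

$$T\ge C\Big(MH+\frac{(1+V)H^2}{\varepsilon^2}\Big),$$

*then USAM with $\eta=H/T$ and $\rho=4\eta$ satisfies $\|x_Ty_T^\top-uv^\top\|\le\varepsilon$ with probability at least $0.9$.*

With the largest admissible $\alpha$, the sample complexity is

$$\tilde O\Big(\frac M\Delta+\frac{1+V}{\Delta^2\varepsilon^2}\Big).$$

The bounds of Jain et al. (2016), and the matrix Bernstein bound for the SVD of the sample mean, involve $\mathcal V=\|\mathbb E\mathcal N^2\|_{\rm op}$ instead of $V$. We always have $V\le\mathcal V$, and $V=0$ is compatible with $\mathcal V=M^2$.

**The term $M/\Delta$ is optimal.** Let $M\ge1$ and $A-N=\mathrm{diag}(1,b)$, where $b=1-M$ with probability $\Delta/M$ and $b=1$ otherwise. This instance has gap $\Delta$ and $V=0$, as does the instance with the two coordinates exchanged. If $T\le M/(10\Delta)$, then under either instance all samples equal $I$ with probability at least $0.9$. The two targets are $\sqrt2$ apart. So no estimator reaches accuracy $1/2$ with probability $0.9$ on both, even if it sees the full matrices.

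## 4 SAM for Structured Anomalies

The gain is much larger when anomalies occupy their own subspaces, as when a block of corrupted users rates a block of corrupted items.

**Assumption 2.** There are orthogonal projectors $P,Q$ and $\nu\in(0,1]$ with $N=PNQ$ almost surely, $\mathbb ENN^\top\succeq\nu M^2P$ and $\mathbb EN^\top N\succeq\nu M^2Q$.

The algorithm does not know $P$ or $Q$. The anomalies may appear in every sample, and they need not be centered. Write $\Pi=\mathrm{diag}(P,Q)$ and $\Pi^\perp=I-\Pi$.

We run the SAM update (3) with a periodic schedule fixed in advance. Choose $\Lambda\ge100$, and put $\iota=\nu/\Lambda$ and $\rho_{\min}=100\ell R/(\nu M)$. The schedule alternates two phases, starting with the first.

1. A *sweep* consists of $J$ steps of size $\iota/M$, with radii $\rho_j=\frac R2(1+\iota\nu/4)^{-j/2}$ for $0\le j<J$. Here $J$ is the first index with $\rho_J<\rho_{\min}$, so $J\le C\Lambda\nu^{-2}\log(2M/\ell)$.
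2. A *long step* has size $\bar\eta\le\nu/(2500\ell)$ and radius $\rho_{\min}$.

Let $\theta_{(i)}$ be the iterate just before long step $i=0,1,\dots$, and let $\xi_i$ be the sample used in that step.

**Theorem 4.** (SAM filters anomalies.) *Under Assumption 2, suppose that $\|\theta_0\|\le R/8$ and*

$$\omega:=\frac{C\ell R\log(2M/\ell)}{\nu M}\le\frac R{16}.$$

*With probability at least $1-(K+1)Je^{-\Lambda/400}$, we have $\|\theta_{(0)}-\Pi^\perp\theta_0\|\le\omega$ and*

$$\Big\|\theta_{(i+1)}-\Pi^\perp\big(\theta_{(i)}-\bar\eta\nabla h^{\xi_i}(\theta_{(i)})\big)\Big\|\le\omega$$

*for every $i<K$ such that $\theta_{(0)},\dots,\theta_{(i)}$ have norm at most $R/8$.*

Thus SAM carries out projected SGD on the *clean* loss, with a step size independent of $M$. Each clean step costs $J+1$ samples. The error $\omega$ tends to zero as $M$ grows, so larger anomalies are removed more accurately.

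**Corollary 1.** *Fix $\nu,\varepsilon\in(0,1)$, and let constants depend on them. Let $k=1$, $d_1=d_2=d$ and $h^\xi=\frac12\|xy^\top-uv^\top+E^\xi\|^2$, with unit vectors $u,v$ and $\|E^\xi\|_{\rm op}\le\tau$. Let Assumption 2 hold with $Pu=0$ and $Qv=0$. There is $C_0$ such that the following holds for large $d$, $M\ge d^{C_0}$ and $\tau\le d^{-C_0}$. From the initialization of Theorem 3 with $\alpha=1/d$, SAM reaches $\|xy^\top-uv^\top\|\le\varepsilon$ with probability at least $0.9$, using $O(\log d\,\log M\,\log\log M)$ samples.*

## 5 Implicit Regularization That Cannot Be Made Explicit

### 5.1 Parallel Algorithms

Call an algorithm for (2) **$k$-parallel** if it works as follows. In each round it chooses $k$ points, using all past observations and its own randomness. It then receives the gradients of one fresh sample at these points. After $T$ rounds it outputs any matrix $\hat W$. Memory and computation are unrestricted, and a minibatch of $b$ samples counts as $b$ rounds.

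SGD and Adam are 1-parallel. They remain so with clipping, preconditioning, or any regularizer computed from iterates and observed gradients. In particular, both versions of BAR and Momentum-SAM (Becker et al., 2024) are 1-parallel. SPIDER (Fang et al., 2018) and STORM (Cutkosky and Orabona, 2019) are 2-parallel. SAM falls outside this class because its second query depends on its first gradient on the same sample.

### 5.2 Lower Bound and Separation

Fix $\phi\in(0,1/2]$ and $0<\tau\le1\le M$. Let $u,v\in\mathbb R^d$ be unit vectors whose first coordinates equal $\sqrt{1-\phi^2}$. Consider (2) with

$$A=uv^\top,\qquad N=\frac{M}{3\sqrt d}(I-uu^\top)Z(I-vv^\top)+\frac{\tau}{3\sqrt d}Z'.\tag{4}$$

Here $Z,Z'$ are independent standard Gaussian matrices, each conditioned to have operator norm at most $3\sqrt d$. The first basis vector $e_1$ is close to both $u$ and $v$, so every algorithm has a warm start.

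**Theorem 5.** *There are $c,d_0>0$ depending only on $\phi$ with the following property. If $d\ge d_0$ and*

$$T\le c\min\Big\{M^2,\ \frac{d}{k^2\log(dM/\tau)}\Big\},$$

*then every $k$-parallel algorithm has an instance (4) on which $\mathbb P(\|\hat W-uv^\top\|\le\phi/4)\le0.1$.*

**Corollary 2.** *Fix $k$ and a sufficiently small absolute constant $\phi$. The worst-case number of samples needed to reach accuracy $\phi/4$ with probability $0.9$ on (4) satisfies the following bounds.*

| Regime | Every $k$-parallel algorithm | Update (3) |
|---|---|---|
| $\tau=1$, $d=\lceil M^3\rceil$ | $\Omega(M^2)$ | $O(M^{4/3})$: SAM, constant $\eta,\rho$, start $[e_1;e_1]$ |
| $\tau=1$, $d=\lceil M^3\rceil$ | $\Omega(M^2)$ | $O(M\log M)$: USAM, constant $\eta,\rho$, random start |
| $M=1/\tau=d^{C_0}$ | $\Omega(d/\log d)$ | $O(\log^2d\,\log\log d)$: SAM, cyclic schedule, random start |

SAM uses two gradients per sample, so the same separations hold for the total number of gradient evaluations.

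## 6 Discussions

The term that makes SAM balance its factors also damps the directions that anomalies excite. A single gradient suffices to imitate the balancing, as BAR shows. No single-gradient method can imitate the damping in general, and the damping can save exponentially many samples.

**Limitations and future directions.** The gains require anomalies that are small along the target. The lower bound concerns fresh samples in high dimension, since an algorithm that may revisit a sample can simulate SAM. For normalized SAM, our global guarantee needs Assumption 2 and a schedule that depends on $M$ and $\nu$. We do not know whether the exponent $4/3$ is tight for constant hyperparameters, or whether Theorem 3 extends to higher rank.

# Supplementary Document

## A Missing Proofs for Arbitrary Anomalies

### A.1 Proof of Theorem 1

On the ball of radius $R$, the map $g^\xi$ is $2M$-Lipschitz and vanishes at zero. For USAM this gives $\lambda\le8\eta M\|\theta\|\le\|\theta\|$. So $\|\tilde\theta\|\le R$ for both algorithms.

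Fix the sample and write $g,g^\circ,\tilde g$ for its gradients at $\theta,\theta^\circ,\tilde\theta$. Put $m=\nabla F(\theta^\circ)$, so that $\|m\|\le\sigma$, and put $b=\|g^\circ\|+2\ell\|e\|$. Since $\mathcal N$ is symmetric and $\nabla h$ is $\ell$-Lipschitz,

$$\langle e,\tilde g-g\rangle\ge\lambda\langle\mathcal Ne,n\rangle-\lambda\ell\|e\|\ge\lambda\langle g-g^\circ,n\rangle-2\lambda\ell\|e\|\ge\lambda(\|g\|-b).$$

Expanding $e_+=e-\eta(\tilde g-m)$ now gives $\|e_+\|^2\le\|e\|^2-2\eta\langle e,g-m\rangle+\Psi$, where

$$\Psi=-2\eta\lambda(\|g\|-b)+\eta^2\big(\|g\|+2M\lambda+\|m\|\big)^2 .$$

It remains to show that $\mathbb E\Psi\le\mathcal E$.

**USAM.** Here $\lambda=4\eta\|g\|$ and $2M\lambda\le\|g\|$. Therefore

$$\Psi/\eta^2\le-8\|g\|^2+8b\|g\|+6\|g\|^2+3\|m\|^2\le8b^2+3\|m\|^2 .$$

The right side has expectation at most $19\sigma^2+64\ell^2\|e\|^2$.

**SAM.** Let $a=\max\{\|g\|-\|g^\circ\|,0\}\le2M\|e\|$. Then $a\le\|g\|\le a+\|g^\circ\|$, so

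$$\Psi\le-2\eta\rho a+2\eta\rho b+\eta^2\big(6a^2+6\|g^\circ\|^2+12M^2\rho^2+3\|m\|^2\big).$$

The condition on $\rho$ gives $6\eta^2a^2\le2\eta\rho a$. Taking expectations finishes the proof. ∎

### A.2 Proof of Theorem 2

Let $e_t=\theta_t-\theta^*$ and $G_t=F(\theta_t)-F(\theta^*)$. Let $t^\dagger$ be the first time with $\|e_t\|>10\delta$. For $t<t^\dagger$ we have $G_t\ge0$, and Taylor expansion of $F$ and $\nabla F$ at $\theta^*$ gives

$$\langle e_t,\nabla F(\theta_t)\rangle\ge2G_t-\beta\|e_t\|^3\ge G_t-1000\beta\delta^3.$$

Our choices ensure $\eta\le1/(8M)$, so Theorem 1 applies before $t^\dagger$ with $\theta^\circ=\theta^*$. Let $\bar{\mathcal E}$ be its error term at $\|e\|=10\delta$. Summing over $t$,

$$\mathbb E\|e_{T\wedge t^\dagger}\|^2+2\eta\,\mathbb E\sum_{t<T\wedge t^\dagger}G_t\le\delta^2+T\bar{\mathcal E}+2000\,\eta T\beta\delta^3 .$$

The last term is at most $\delta^2/2$ by the condition on $\varepsilon$. Substituting $\eta$ and $\rho$ gives

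$$\frac{T\bar{\mathcal E}}{\delta^2}\le C\Big(\frac{\kappa^2s(M+s)}T+\frac{\kappa^4M^4}{T^3}\Big)\ \text{ for SAM},\qquad \frac{T\bar{\mathcal E}}{\delta^2}\le\frac{C\kappa^2s^2}T\ \text{ for USAM}.$$

Both are at most $1/2$, so the summed inequality has right side at most $2\delta^2$. It follows that $\mathbb P(t^\dagger\le T)\le0.02$ and $\mathbb E[G_{\hat t}\mathbf 1_{\hat t<t^\dagger}]\le\delta^2/(\eta T)=\varepsilon/100$. Markov's inequality concludes the proof. ∎

### A.3 Proof of Theorem 3

Assumption 1 holds with $R=4$ and $\ell=25$. We may assume $M\ge25$, since this only changes $C$.

Let $\zeta=c_0\varepsilon^2$, where $c_0$ is a small absolute constant chosen at the end. The constants below do not depend on $c_0$, and those in the theorem are chosen after it. We can therefore ensure that

$$\eta\le1/(8M),\qquad\eta^2T(1+V)\le\zeta.$$

Put $w=[u;v]/\sqrt2$, $a=1+\eta$ and $t_1=\lceil\log(D/\zeta)/(\eta\Delta)\rceil$. The condition on $\alpha$ gives $t_1\le T$.

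**Step 1: the linearized updates find $w$.** Let $\mathcal G_t=\mathcal N_t-\mathcal A$ and

$$B_t=I-\eta\mathcal G_t-4\eta^2\mathcal G_t^2,\qquad\Phi_t=B_{t-1}\cdots B_0.$$

The matrix $B_t$ is the USAM update for $h=-\langle A,XY^\top\rangle$, for which $\ell=1$ and $R$ is arbitrary. Suppose that all columns of $\theta^\circ$ are parallel to $w$. Since $\mathcal Aw=w$ and $\mathbb E\|\mathcal G_tw\|^2=1+V$, Theorem 1 gives

$$\mathbb E\|B_t\theta-a\theta^\circ\|^2\le(1+64\eta^2)\|e\|^2+2\eta\langle e,\mathcal Ae\rangle+64\eta^2(1+V)\|\theta^\circ\|^2.\tag{5}$$

First take $\theta=\Phi_tw$ and $\theta^\circ=a^tw$. Iterating (5) yields $\mathbb E\|a^{-t}\Phi_tw-w\|^2\le C\zeta$ for $t\le T$. The $B_t$ are symmetric and i.i.d., so $\Phi_t^\top$ has the same law as $\Phi_t$. Hence

$$\mathbb E\|a^{-t}w^\top\Phi_t-w^\top\|^2\le C\zeta.\tag{6}$$

Next take $\theta=\Phi_t$ and $\theta^\circ=ww^\top\Phi_t$, so that $\langle e,\mathcal Ae\rangle\le(1-\Delta)\|e\|^2$. By (5) and (6), the quantity $S_t=a^{-2t}\,\mathbb E\|(I-ww^\top)\Phi_t\|^2$ satisfies

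$$S_{t+1}\le(1-\eta\Delta+64\eta^2)S_t+C\eta^2(1+V),\qquad S_0\le D.$$

Thus $S_{t_1}\le C\zeta$. Together with (6), this gives $\mathbb E\|a^{-t_1}\Phi_{t_1}-ww^\top\|^2\le C\zeta$. The initialization is independent of the samples and satisfies $\mathbb E\theta_0\theta_0^\top\preceq\alpha^2I$. So, with $\chi=\langle w,\theta_0\rangle$,

$$\mathbb E\|a^{-t_1}\Phi_{t_1}\theta_0-\chi w\|^2\le C\alpha^2\zeta.\tag{7}$$

**Step 2: the nonlinearity is negligible until $t_1$.** The true gradient is $\mathcal G_t\theta+\psi(\theta)$, where $\psi(\theta)=[\|y\|^2x;\|x\|^2y]$. This term satisfies $\|\psi(\theta)\|\le\|\theta\|^3/2$ and $\langle\theta,\psi(\theta)\rangle\ge0$. When $\|\theta_t\|\le1$, we have $\|\tilde\theta_t\|\le2\|\theta_t\|$, and hence

$$\theta_{t+1}=B_t\theta_t+r_t,\qquad\|r_t\|=\|4\eta^2\mathcal G_t\psi(\theta_t)+\eta\psi(\tilde\theta_t)\|\le5\eta\|\theta_t\|^3 .$$

Let $b=C\alpha\sqrt D\,a^{t_1}$. Since $a^{t_1}\le2(D/\zeta)^{1/\Delta}$, the condition on $\alpha$ gives $b\le1$ and $b^3\le\alpha\sqrt\zeta$.

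By Theorem 1 with $\theta^\circ=0$, the process $\|\theta_t\|^2/(1+2\eta+C\eta^2)^t$, stopped when $\theta_t$ leaves the unit ball, is a supermartingale. Ville's maximal inequality gives $\max_{t\le t_1}\|\theta_t\|\le b$ with probability at least $0.99$. On this event,

$$\theta_{t_1}-\Phi_{t_1}\theta_0=\sum_{j<t_1}B_{t_1-1}\cdots B_{j+1}\,r_j\mathbf 1_{\|\theta_j\|\le b}.$$

Each $r_j$ is independent of the later matrices. By (5) with $\theta^\circ=0$, the right side has $L^2$ norm at most $C\sum_ja^{t_1-1-j}\eta b^3\le Ca^{t_1}\alpha\sqrt\zeta$.

Finally, $\chi$ is centered Gaussian with variance $\alpha^2/2$. Combining these facts with (7) and Markov's inequality, with probability at least $0.95$,

$$\alpha/C\le|\chi|\le C\alpha,\qquad\|\theta_{t_1}-a^{t_1}\chi w\|\le C\sqrt\zeta\,a^{t_1}|\chi|.\tag{8}$$

**Step 3: following the clean trajectory.** Condition on the history up to $t_1$ and assume (8). Replace $w$ by $-w$ if needed, so that $\chi>0$. Gradient descent on $F$ from $a^{t_1}\chi w$ has iterates $p_tw$, where

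$$p_{t_1}=a^{t_1}\chi\le1,\qquad p_{t+1}=p_t(1+\eta\gamma_t),\qquad\gamma_t=1-p_t^2/2.$$

The update of $p_t$ is increasing on $[0,\sqrt2]$ and fixes both endpoints, so $\gamma_t\in[0,1]$.

Put $q_t=2/p_t^2-1$. Then $\gamma_t=q_t/(1+q_t)$, and the recursion becomes $q_{t+1}=q_t(1-2\eta+O(\eta^2))$. Up to absolute constant factors,

$$q_t\asymp\alpha^{-2}e^{-2\eta t}=\varepsilon^2e^{2\eta(T-t)}.$$

It follows that

$$\gamma_T\le C\varepsilon^2,\qquad\sum_{t_1\le t<T}\eta p_t^2\le C\log(1/\varepsilon).\tag{9}$$

Let $w_-=[u;-v]/\sqrt2$. A direct computation gives

$$\nabla^2F(p_tw)=\tfrac{p_t^2}2I+p_t^2\big(ww^\top-w_-w_-^\top\big)-\mathcal A\succeq-\gamma_tI.$$

Indeed, the eigenvalues on $w$ and $w_-$ are $p_t^2-\gamma_t$ and $\gamma_t$, and all others are at least $-\gamma_t$. Moreover, the third derivative of $F$ at $\theta$ is $O(\|\theta\|)$, and $\sigma^2(p_tw)\le p_t^2(1+V)$.

Let $z_t=\|\theta_t-p_tw\|/p_t$. While $z_t\le\varepsilon/10$, Theorem 1 divided by $p_{t+1}^2$ gives

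$$\mathbb E[z_{t+1}^2\mid\text{past}]\le\big(1+C\varepsilon\eta p_t^2+C\eta^2\big)z_t^2+64\eta^2(1+V).$$

By (9), the product of the factors in parentheses is bounded by an absolute constant. By (8), $z_{t_1}^2\le C\zeta$. So $z_t$, stopped when it first exceeds $\varepsilon/10$, has second moment at most $C\zeta$. It exceeds $\varepsilon/10$ with probability at most $Cc_0$, which is below $0.05$ for small $c_0$. Otherwise,

$$\|x_Ty_T^\top-uv^\top\|\le\gamma_T+2z_T+z_T^2\le\varepsilon.\qquad∎$$

## B Missing Proofs for Structured Anomalies

### B.1 Proof of Theorem 4

Let $\Gamma=\ell R$, which bounds $\|\nabla h^\xi\|$ on the ball of radius $R$. Choose the constant in $\omega$ so that $\rho_{\min}\le\omega/2$ and $J\iota\Gamma/M\le\omega/2$.

**Lemma 1.** *Suppose a sweep starts with $\|\Pi\theta\|\le R/8$ and $\|\Pi^\perp\theta\|\le3R/16$. With probability at least $1-Je^{-\Lambda/400}$, it ends with $\|\Pi\theta\|\le\rho_{\min}/2$ and moves $\Pi^\perp\theta$ by at most $\omega/2$.*

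*Proof.* Let $z_j=\Pi\theta_j$ and $U_j=\|z_j\|^2/\rho_j^2$, so that $U_0\le1/16$. Consider the steps before $U_j$ first exceeds $1/4$. By induction, $\|\Pi^\perp\theta_j\|\le R/4$, both query points lie in the ball of radius $R$, and $\Pi^\perp\theta_j$ moves by at most $\iota\Gamma/M$ per step. The last fact uses $\Pi^\perp\mathcal N=0$. It therefore suffices to bound the probability that $U_j$ ever exceeds $1/4$.

Drop the index $j$ and write $\eta=\iota/M$. We have

$$z_+=z-\eta\big(\mathcal Nz+\rho\mathcal Nn+\Pi\nabla h(\tilde\theta)\big).$$

Since $\|z\|\le\rho/2$ and $\Gamma\le\nu M\rho/100$, we get $\|z_+-z\|\le2\iota\rho$. This implies $|U_+-U|\le3\iota$.

Next, $g=\mathcal Nz+\nabla h(\theta)$ gives

$$\langle z,\mathcal Nn\rangle=\|g\|-\langle\nabla h(\theta),n\rangle\ge\|\mathcal Nz\|-2\Gamma.$$

Also $|\langle z,\mathcal Nz\rangle|\le\rho\|\mathcal Nz\|/2$. Expanding the square,

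$$\|z_+\|^2\le\|z\|^2-\eta\rho\|\mathcal Nz\|+5\eta\rho\Gamma+4\iota^2\rho^2 .$$

Assumption 2 gives $\mathbb E\|\mathcal Nz\|\ge\mathbb E\|\mathcal Nz\|^2/(M\|z\|)\ge\nu M\|z\|$. Hence, for $U\in[1/16,1/4]$,

$$\mathbb EU_+\le(1+\iota\nu/4)(U-0.16\,\iota\nu)\le U-0.09\,\iota\nu .$$

By Hoeffding's lemma, $\exp(\Lambda U_j/50)$ is a supermartingale while $U_j\in[1/16,1/4]$. Every excursion above $1/16$ starts below $1/16+3\iota<0.1$. By Ville's inequality, it exceeds $1/4$ with probability at most $e^{-0.15\Lambda/50}\le e^{-\Lambda/400}$. A union bound over the $J$ possible starting times proves the lemma. ∎

The lemma applied to the first sweep gives the bound on $\theta_{(0)}$. Now consider a long step from $\theta_{(i)}$, with $\|\theta_{(i)}\|\le R/8$ and $\|\Pi\theta_{(i)}\|\le\rho_{\min}/2$. Afterwards,

$$\|\Pi\theta_+\|\le\frac{\rho_{\min}}2+\bar\eta\Big(\frac32M\rho_{\min}+\Gamma\Big)\le\frac{\rho_{\min}}2+\frac{151R}{2500}\le\frac R8 .$$

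The other component is $\Pi^\perp\theta_+=\Pi^\perp(\theta_{(i)}-\bar\eta\nabla h^{\xi_i}(\tilde\theta))$. It has norm at most $3R/16$. Replacing $\tilde\theta$ by $\theta_{(i)}$ changes it by at most $\bar\eta\ell\rho_{\min}$.

So the lemma applies to the next sweep, and the total error is at most $\bar\eta\ell\rho_{\min}+\omega/2+\rho_{\min}/2\le\omega$. A union bound over the $K+1$ sweeps completes the proof. ∎

### B.2 Proof of Corollary 1

Take $R=24$, $\ell=900$ and $\bar\eta=\nu/(2500\ell)$. For large $d$, with probability at least $0.98$, we have $\|x_0\|^2\le\varsigma:=2/d$ and $|\langle u,x_0\rangle|\ge1/(100d)$. By flipping the signs of $u$ and $v$, assume $\langle u,x_0\rangle>0$.

**The clean iteration.** Run gradient descent on $\frac12\|xy^\top-uv^\top\|^2$ from $\Pi^\perp\theta_0$ with step size $\bar\eta$. Its iterates stay in $\ker\Pi$. They have the form $x=au+x'$ and $y=bv$, with $x'\perp u$. With $m=ab$,

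$$a_+=a+\bar\eta b(1-m),\qquad b_+=b+\bar\eta a(1-m)-\bar\eta b\|x'\|^2,\qquad x'_+=(1-\bar\eta b^2)x'.$$

For $O(\log d)$ steps and large $d$, we claim that $0\le b\le a\le2$, $m\le1$ and $\|x'\|^2\le\varsigma$. These conditions imply $b\le1$, $b_+\ge0$ and

$$0\le a_+-b_+\le a-b+\bar\eta\varsigma,\qquad m_+\le m+6\bar\eta(1-m)\le1.$$

Thus $a-b\le\sqrt\varsigma+O(\varsigma\log d)\le1$ throughout, which closes the induction.

Since $a^2\ge m$, we also have

$$m_+\ge ab_+\ge m\big(1+\bar\eta(1-\varsigma-m)\big).$$

The right side is increasing in $m\in[0,1]$. After the first step, $m\ge\bar\eta/(100d)^2$. Then $m$ grows by a factor of at least $1+\bar\eta\varepsilon/4$ per step until it reaches $1-\varepsilon/2$, and it stays above that level. After $K=O(\log d)$ steps, the error is at most $1-m+\sqrt\varsigma\le3\varepsilon/4$. All iterates have norm below $2.5$.

**Comparison with SAM.** Choose $\Lambda=C\log\log M$, so that the failure probability in Theorem 4 tends to zero. The projected gradient step is 2-Lipschitz on the ball of radius $R$, and $E^\xi$ adds an error of at most $3\tau$ per long step.

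By induction, $\theta_{(i)}$ is within $2^{i+1}(\omega+3\tau)$ of the $i$th clean iterate. For $i\le K$ this is at most $d^{O(1)}(M^{-1}\log M+\tau)$, which tends to zero if $C_0$ is large. In particular $\|\theta_{(i)}\|\le3=R/8$, as the induction requires, and the final error is at most $\varepsilon$. The number of samples is $(K+1)J+K$. ∎

## C Missing Proofs for the Lower Bound

### C.1 Proof of Theorem 5

Constants in this proof may depend on $\phi$. Draw $u=\sqrt{1-\phi^2}\,e_1+\phi u'$ with $u'$ uniform on the unit sphere of $e_1^\perp$, and draw $v$ independently in the same way. It suffices to bound the average success probability of a deterministic algorithm. We may assume $k\le\sqrt d$, since otherwise $T=0$.

A standard Gaussian $d\times d$ matrix has operator norm above $3\sqrt d$ with probability at most $e^{-d/2}$. Removing the conditioning on $Z,Z'$ therefore changes the success probability by at most $2Te^{-d/2}\le0.05$. We work with unconditioned matrices.

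**Step 1: a truncated oracle.** The query points of one round lie in $\mathcal X\times\mathcal Y$ for some $k$-dimensional subspaces $\mathcal X,\mathcal Y$. Their gradients are determined by the orthogonal projection of $uv^\top-N$ onto

$$\mathcal T=(\mathcal X\otimes\mathcal Y)\oplus(\mathcal X^\perp\otimes\mathcal Y)\oplus(\mathcal X\otimes\mathcal Y^\perp).$$

We give this projection to the algorithm.

Call a query a *hit* if $\mathrm{dist}(u,\mathcal X)\le\phi/2$ or $\mathrm{dist}(v,\mathcal Y)\le\phi/2$. If $\|\hat W-uv^\top\|\le\phi/4$, then a best rank-one approximation of $\hat W$ is within $\phi/2$ of $uv^\top$, so its column space gives a hit. We treat the output as query $T+1$.

Modify the oracle to return a null symbol on every hit. This does not change the probability that some hit occurs.

Fixed subspaces give a hit with probability at most $2e^{-cd}$. Indeed, a hit for $u$ forces $u'$ to be within $1/2$ of the projection of $\mathcal X$ onto $e_1^\perp$. That subspace has dimension at most $\sqrt d$, so concentration on the sphere applies. The same holds for $v$.

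**Step 2: the law of one response.** Suppose the query is not a hit. Let $\bar u,\bar v$ be the projections of $u,v$ onto $\mathcal X,\mathcal Y$. Their squared norms are at most $1-\phi^2/4$. Put

$$s^2=\frac{M^2+\tau^2}{9d},\qquad\mu=\frac{M^2}{M^2+\tau^2}.$$

The response is Gaussian on $\mathcal T$, with a mean of norm at most one. Its covariance is $s^2\Sigma$, where $\Sigma$ is the compression to $\mathcal T$ of

$$(1-\mu)I+\mu\,(I-uu^\top)\otimes(I-vv^\top).$$

In particular, $(1-\mu)I\preceq\Sigma\preceq I$.

Let $\mathcal T_1=(\mathcal X+\mathbb Ru)^\perp\otimes\mathcal Y$ and $\mathcal T_2=\mathcal X\otimes(\mathcal Y+\mathbb Rv)^\perp$. Both are invariant under $\Sigma$. It acts on them as $I\otimes(I-\mu\bar v\bar v^\top)$ and $(I-\mu\bar u\bar u^\top)\otimes I$, respectively. Their orthogonal complement $\mathcal T_0$ in $\mathcal T$ is then invariant too, and it has dimension $k^2+2k$.

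**Step 3: a reference law independent of $u,v$.** Take $(\phi^2/d)$-nets of the balls of radius $\sqrt{1-\phi^2/4}$ in $\mathcal X$ and $\mathcal Y$, each of size at most $(3d/\phi^2)^k$. For net points $a\in\mathcal X$ and $b\in\mathcal Y$, define $\Sigma_{ab}$ on the three summands in the definition of $\mathcal T$ as

$$I,\qquad I\otimes(I-\mu bb^\top),\qquad(I-\mu aa^\top)\otimes I.$$

Then $\frac{\phi^2}4I\preceq\Sigma_{ab}\preceq I$, and $\Sigma_{ab}$ preserves $\mathcal T_0,\mathcal T_1,\mathcal T_2$. Let $\mathbb Q_{ab}$ be the centered Gaussian law with covariance $s^2\Sigma_{ab}$. Let $\mathbb Q$ put mass $1/2$ on the null symbol and mass $1/2$ on the uniform mixture of the $\mathbb Q_{ab}$. This law depends only on the query.

Choose $a,b$ nearest to $\bar u,\bar v$, and let $\lambda_j$ be the eigenvalues of $\Sigma_{ab}^{-1/2}\Sigma\,\Sigma_{ab}^{-1/2}$. The KL divergence of the response from $\mathbb Q_{ab}$ is at most

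$$\frac12\sum_j(\lambda_j-1-\log\lambda_j)+\frac{2}{\phi^2s^2}.$$

On $\mathcal T_1\oplus\mathcal T_2$ there are at most $2kd$ eigenvalues, each within $8/d$ of one. On $\mathcal T_0$ there are at most $3k^2$, each in $[\tau^2/(2M^2),\,4/\phi^2]$. Passing from $\mathbb Q_{ab}$ to $\mathbb Q$ costs at most $\log2+2k\log(3d/\phi^2)$. On a hit, the divergence from $\mathbb Q$ is $\log2$. In all cases, the divergence from $\mathbb Q$ is at most

$$I_1=C\Big(\frac d{M^2}+k^2\log\frac{dM}\tau\Big).$$

**Step 4: Fano's inequality.** Conditional mutual information is bounded by the expected divergence from any reference law that depends only on the past. By the chain rule, the mutual information between $(u,v)$ and the transcript is at most $TI_1$.

If the transcript were independent of $(u,v)$, Step 1 would bound the probability of a hit by $2(T+1)e^{-cd}$. Data processing for the event that a hit occurs gives

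$$\mathbb P(\text{hit})\le\frac{TI_1+\log2}{cd-\log(2T+2)}.$$

For large $d$ and a sufficiently small constant in the bound on $T$, this is at most $0.05$. Adding the cost of removing the conditioning proves the theorem. ∎

### C.2 Proof of Corollary 2

The lower bounds follow from Theorem 5. In (4) we have $\mathbb EN=0$, $\|N\|_{\rm op}\le2M$, $\Delta=1$ and $V\le\tau^2$.

**First row.** Apply Theorem 2 with $R=4$, $\ell=25$, $\theta^*=[u;v]$, $\delta=2\phi$ and $\varepsilon=\phi^2/32$. The start $[e_1;e_1]$ is within $\delta$ of $\theta^*$, and $F(\theta)-F(\theta^*)=\frac12\|xy^\top-uv^\top\|^2$. The constant $\beta$ is absolute, so $\varepsilon\ge C\beta\delta^3$ for small $\phi$. Finally, $\kappa=128$ and $\sigma^2(\theta^*)\le2$, so $T=O(M^{4/3})$.

**Second row.** Apply Theorem 3 with $\varepsilon=\phi/4$ and $H=O(\log M)$.

**Third row.** Apply Corollary 1 with $\varepsilon=\phi/4$, $P=I-uu^\top$ and $Q=I-vv^\top$. The first summand of $N$ in (4) is the anomaly, and the second is $E^\xi$.

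The conditioned law of $Z$ is invariant under left and right orthogonal transformations. Its entries are therefore uncorrelated, with a common variance that tends to one. So the anomaly has second moments $(1+o(1))\frac{M^2}9P$ and $(1+o(1))\frac{M^2}9Q$, and Assumption 2 holds with $\nu=1/20$ for large $d$. ∎
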